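# Quantum Hopfield Model with Polynomially Many Memories: Critical Spectrum and Annealing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the low-energy spectrum of the transverse field Hopfield model at its paramagnetic transition, for $N$ qubits and any number $p\le N^{2/5}$ of independent unbiased binary patterns. With probability tending to one, the lowest excitation energies within $O(N^{-2/3})$ of an explicit, sample-dependent field $\Gamma_c$ are asymptotically $N^{-1/3}$ times those of one quartic oscillator. The range of $p$ in which the critical gap scales as $N^{-1/3}$ is therefore at least algebraic in $N$. Zero-point motion moves the transition out of the spin-wave critical window once $p\gg N^{1/9}$. A linear sweep at rate $1/T$, started in the paramagnetic ground state, crosses the critical window adiabatically if $T\gg N$, and fails to do so if $N^{9/10}\le T\ll N$. Fields further inside the ordered phase are not treated.

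## I. INTRODUCTION

The Hopfield network [1] stores $p$ patterns $\xi^\mu\in\{\pm1\}^N$ in the couplings of an Ising model. Its quantum version [2] is $H(\Gamma)=H_z+\Gamma H_x$, where

$$
H_z=-\frac1{2N}\sum_{\mu=1}^p\Big(\sum_{i=1}^N\xi_i^\mu\sigma_i^z\Big)^2,\qquad H_x=-\sum_{i=1}^N\sigma_i^x. \tag{1}
$$

Throughout, the $\xi_i^\mu$ are independent uniform signs and $\alpha=p/N$. As $p$ grows, the model passes from a ferromagnet to a spin glass. It is thus a natural place to ask how much frustration a quantum critical point tolerates before its gap, and with it the cost of annealing, changes.

For $p=1$, Eq. (1) is the Lipkin–Meshkov–Glick model. Its gap closes as $(\Gamma-\Gamma_c)^{1/2}$ and saturates at $N^{-1/3}$ [3–5], and its annealing was studied in Ref. [6]. Knysh [7] obtained the same exponents for the Hopfield model from a scaling argument, supported by a semiclassical analysis of two Gaussian patterns. Xie and Kamenev [8] treated $p<\log_2N$ by grouping the qubits into $2^{p-1}$ large spins and decoupling the resulting oscillators in a mean-field approximation. They found the gap $N^{-1/3}$ and the annealing time $T\sim N$. They left open whether this scaling survives only for logarithmically many patterns or for a power of $N$.

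Rigorous results do not reach this question. Those on the free energy [9] do not resolve individual levels. Those on low-lying levels of mean-field Hamiltonians [10] use permutation symmetry and a harmonic approximation. The symmetry is lost when $p\gg\log N$, and the harmonic approximation fails at the critical point.

Here we prove that the exponents $1/2$ and $1/3$ hold at the paramagnetic transition for all $p\le N^{2/5}$. We also find the scaling function of each low-lying level and show that $N$ is the time scale for crossing the transition. The difficulty is that all $p$ collective modes are soft. Their interaction energy, of order $N\alpha^{3/2}$, can diverge, yet the levels must be located to within $o(N^{-1/3})$.

In place of large spins we use an exact representation obtained by measuring the $p$ overlaps weakly. It is a Hamiltonian relative of the Gaussian decomposition that Bauerschmidt and Bodineau [11] used for classical spins. A transport inequality then replaces all modes but one by Gaussian variables, at a cost that is a vanishing fraction of the excitation energy.

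Section II states the results and derives the annealing time from the spectral estimates. Section III gives the exact representation, and Sec. IV applies it for $p\le N^{2/5}$. Section V lists what remains open. The appendices contain the estimates on the patterns, the potential and the trial states.

## II. THE QUANTUM ANNEALING TIME

Let $\xi$ be the $N\times p$ matrix of patterns. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Xi=\xi^{\mathsf T}\xi/N$, with orthonormal eigenvectors $v_l$. The vectors $u_l=\xi v_l/\sqrt{N\lambda_l}$ are orthonormal in $\mathbb R^N$, and

$$
H_z=-\frac12\sum_l\lambda_lX_l^2,\qquad X_l=\sum_iu_{li}\sigma_i^z .
$$

Define the critical field and the quartic coupling by

$$
\Gamma_c=\frac{\lambda_1}{1+m_0},\qquad m_0=\frac\alpha2+\frac3{2N}\sum_{l\ge2}\Big[\Big(1-\frac{\lambda_l}{\lambda_1}\Big)^{-1/2}-1\Big],\qquad \kappa=3-2\sum_\mu v_{1\mu}^4 . \tag{2}
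$$

Note that $1\le\kappa\le3$. Let $E_0<E_1\le\dots$ be the eigenvalues of $H(\Gamma)$, and let $\Psi_0$ be its positive ground state. Let $\mathfrak e_0<\mathfrak e_1<\dots$ be the eigenvalues, and $\phi_0$ the ground state, of

$$
\mathfrak h(s,\kappa)=-2\frac{d^2}{dz^2}+\frac s2z^2+\frac\kappa8z^4 .
$$

All results below hold on events of probability $1-o(1)$ over the patterns. Constants may depend on the fixed numbers $k$ and $L$, but not on $N$, $p$ or the sample.

**Theorem 1.** *Let $1\le p\le N^{2/5}$.*

*(i) Fix $k$ and $L$. Uniformly for $\Gamma=\Gamma_c+sN^{-2/3}$ with $|s|\le L$,*

$$
E_k-E_0=N^{-1/3}\big[\mathfrak e_k(s,\kappa)-\mathfrak e_0(s,\kappa)+o(1)\big].
$$

*Moreover, $\langle\Psi_0,f(N^{-1/6}X_1)\Psi_0\rangle=\int f\phi_0^2\,dz+o(1)$ for every bounded continuous $f$.*

*(ii) If $\Gamma\le2$ and $N^{2/3}(\Gamma-\Gamma_c)\to\infty$, then*

$$
E_1-E_0=(2+o(1))\sqrt{\Gamma(\Gamma-\Gamma_c)} .
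$$

Linear spin-wave theory puts the transition at $\Gamma=\lambda_1$. The shift $m_0$ is the precise form of the mean-field correction estimated in Ref. [8]. It is negligible in the range studied there, but not in general.

**Corollary 2.** *Let $p\le N^{2/5}$.*

*(i) If $p\ge N^a$ for a fixed $a>0$, then $\lambda_1-\Gamma_c=(4/\pi+o(1))\alpha^{3/4}$. After a deterministic centering, $N^{1/2}p^{1/6}\,\Gamma_c$ converges in law to the GOE Tracy–Widom distribution.*

*(ii) At $\Gamma=\lambda_1$, the gap $E_1-E_0$ is of order $N^{-1/3}$ if $p=O(N^{1/9})$. If $p\gg N^{1/9}$, it equals $(4/\sqrt\pi+o(1))\alpha^{3/8}\gg N^{-1/3}$.*

Now let the state solve $i\partial_t\Psi=H(\Gamma(t))\Psi$ with $\Gamma(t)=2-t/T$, starting from the ground state at $\Gamma=2$. Let $P$ be the probability of being in the ground state when $\Gamma(t)=\Gamma_c-LN^{-2/3}$.

**Theorem 3.** *Let $1\le p\le N^{2/5}$ and fix $L\ge0$. Then $1-P\le C(N/T)^2$ for all $T$. If $N^{9/10}\le T=o(N)$, then $P\to0$.*

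The generic adiabatic bound in terms of $\|H_x\|=N$ and the minimal gap gives a much longer time. We use instead the following estimates, proved in Sec. IV. Put

$$
\Delta(\Gamma)=N^{-1/3}+(\Gamma-\Gamma_c)_+^{1/2},\qquad M(\Gamma)=\Delta^{-3}+N^{0.86}.
$$

In this section a prime denotes $d/d\Gamma$.

**Proposition 4.** *For $p\le N^{2/5}$ and $\Gamma_c-LN^{-2/3}\le\Gamma\le2$, the gap $E_1-E_0$ lies between $c\Delta$ and $C\Delta$. So does the gap within the even sector of the parity $\prod_i\sigma_i^x$. Also $\langle\Psi_0,X_1^2\Psi_0\rangle\le C/\Delta$, and*

$$
\pm(H_x-E_0')\le C\sqrt{M/\Delta}\,(H-E_0+\Delta). \tag{3}
$$

*Proof of Theorem 3.* Write $B=H_x-E_0'$. Let $\Pi_0$ project on $\Psi_0$, and let $\mathcal R=(H-E_0)^{-1}(1-\Pi_0)$. Then

$$
\Psi_0'=-\mathcal RB\Psi_0,\qquad E_0''=-2\langle B\Psi_0,\mathcal RB\Psi_0\rangle,\qquad \mathcal R'=-\mathcal RB\mathcal R+\mathcal R^2B\Pi_0+\Pi_0B\mathcal R^2 .
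$$

With $\Lambda=H-E_0+\Delta$, Eq. (3) bounds $\|\Lambda^{-1/2}B\Lambda^{-1/2}\|$. Insert $\Lambda^{1/2}\Lambda^{-1/2}$ on both sides of each $B$. In the resulting products each $B$ contributes $C\sqrt{M\Delta}$ and each $\mathcal R$ contributes $C/\Delta$. For $\beta=\mathcal R\Psi_0'$ this gives

$$
|E_0''|\le CM,\qquad \|\beta\|\le CM,\qquad \|\beta'\|\le CM/\Delta^2. \tag{4}
$$

We integrate by parts as in the usual adiabatic theorem [12]. The propagator $\mathcal U$ of $H-E_0$ satisfies

$$
\frac d{dt}\,\mathcal U^*(\Psi_0+i\dot\Gamma\beta)=i\dot\Gamma^2\,\mathcal U^*\beta' .
$$

Up to a phase, the distance between the evolved state and $\Psi_0(\Gamma)$ is therefore at most

$$
\frac CT\Big(M(\Gamma)+\int_\Gamma^2\frac{M}{\Delta^2}\Big)\le C\,\frac{\Delta(\Gamma)^{-3}+N^{0.87}}T . \tag{5}
$$

This proves the first claim.

For the second, fix a large $n$ and put $\Gamma_1=\Gamma_c+n^2T^{-2/3}$ and $\Delta_1=\Delta(\Gamma_1)$. By Eq. (5), we may restart the evolution from $\Psi_0(\Gamma_1)$ at a cost $Cn^{-3}+o(1)$ in norm. Below $\Gamma_1$ we have $M\le2\Delta^{-3}$.

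For the restarted evolution let $u(\Gamma)=\langle H(\Gamma)\rangle-E_0(\Gamma_1)$. Since $u'=\langle H_x\rangle$,

$$
u+(\Gamma_1-\Gamma)u'=\langle H(\Gamma_1)\rangle-E_0(\Gamma_1)\ge0 .
$$

Hence $u/(\Gamma_1-\Gamma)$ is nondecreasing, and it is bounded by its limit $-E_0'(\Gamma_1)$ at $\Gamma_1$. (A related monotonicity appears in Ref. [13].) By Taylor's formula and Eq. (4), the excess energy obeys

$$
\mathcal E=\langle H-E_0\rangle\le\int_\Gamma^{\Gamma_1}(g-\Gamma)\,|E_0''(g)|\,dg\le C\Delta_1 .
$$

Flipping spin $i$ changes $O=|X_1|$ by at most $2|u_{1i}|$, so $\|[O,[O,H]]\|\le8$. Positivity of $e^{i\theta O}(H-E_0)e^{-i\theta O}$ for all real $\theta$ then gives $|d\langle O\rangle/dt|\le4\sqrt{\mathcal E}$. The remaining time is at most $CT\Delta_1^2$. At the end of the sweep,

$$
\langle|X_1|\rangle\le C\Delta_1^{-1/2}+CT\Delta_1^{5/2}\le C_nT^{1/6}=o(N^{1/6}).
$$

By Theorem 1(i), the limiting laws of $N^{-1/6}X_1$ in the final ground state have no atom at zero. The two states are thus asymptotically orthogonal, and $\limsup\sqrt P\le Cn^{-3}$. Let $n\to\infty$. ∎

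## III. GENERAL $p$ CASE

This section holds for any linearly independent patterns. Since $H$ is real, it suffices to consider real states. Fix $\Gamma>0$ and a reference frequency $\omega\in(0,1)$, and set

$$
w_l=\sqrt{1-(1-\omega^2)\lambda_l/\lambda_1},\qquad a_l=1-w_l,\qquad q_l=a_l/w_l,
$$

$$
\bar q=\frac1N\sum_{l\ge2}q_l,\qquad m=\frac{3\bar q+\alpha}2,\qquad d=1-\omega^2+m-\frac{\lambda_1}\Gamma . \tag{6}
$$

Thus $w_1=\omega$, and $m$ reduces to $m_0$ at $\omega=0$. The number $d$ is the detuning from the reference point.

For a unit vector $\Psi$, written in the $\sigma^z$ basis, define

$$
\tilde\Psi(y,\sigma)=\Psi(\sigma)\prod_{l=1}^p(2\pi a_l)^{-1/4}e^{-(y_l-a_lX_l)^2/4a_l},\qquad y\in\mathbb R^p . \tag{7}
$$

The map $\Psi\mapsto\tilde\Psi$ is an isometry. Let $\mathbb E$ denote expectation under $\tilde\Psi^2$, and let $\rho(y)$ be the marginal density of $y$. Given $\sigma$, the $y_l$ are independent Gaussians with mean $a_lX_l$ and variance $a_l$.

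Introduce the site quantities

$$
h_i=\sum_ly_lu_{li},\qquad A_i=\sum_la_lu_{li}^2,\qquad \gamma_i=e^{A_i/2},\qquad \Omega_i=\sqrt{\gamma_i^2+h_i^2}.
$$

The operator $-\gamma_i\sigma_i^x-h_i\sigma_i^z$ has eigenvalues $\mp\Omega_i$. Its ground state $\chi_i$ has Bloch vector $(\cos\theta_i,\sin\theta_i)$ in the $(x,z)$ plane, where $\tan\theta_i=h_i/\gamma_i$. Let $n_i$ project on its excited state $\chi_i^\perp=2\partial_{\theta_i}\chi_i$. Define

$$
\mathcal K=\Big\langle\tilde\Psi,\sum_i2\Omega_in_i\,\tilde\Psi\Big\rangle,\qquad \Phi(y)=\sum_i\Phi_i(h_i),\qquad \Phi_i(h)=\frac{h^2}2+\gamma_i-\sqrt{\gamma_i^2+h^2}.
$$

Each $\Phi_i$ is even, and $\Phi_i''\in[0,1]$ increases with $|h|$. Also $\Phi_i'(h_i)=h_i-\sin\theta_i$.

**Lemma 5.** *There is a number $C_0$, independent of $\Psi$, such that*

$$
\frac{\langle H\rangle}\Gamma=C_0+\mathcal K+\mathbb EV,\qquad V(y)=\Phi(y)+\frac{d-m}2\sum_l\frac{\lambda_l}{\lambda_1a_l^2}\,y_l^2 . \tag{8}
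$$

*Proof.* The Gaussian factors in Eq. (7) before and after flipping spin $i$ have overlap $e^{-A_i/2}$. Hence $\langle\Psi,\sigma_i^x\Psi\rangle=\gamma_i\langle\tilde\Psi,\sigma_i^x\tilde\Psi\rangle$.

With $c_l=(2a_l-\lambda_l/\Gamma)/a_l^2$ we have

$$
-\frac{\lambda_l}{2\Gamma}X_l^2=\mathbb E\Big[-X_ly_l+\frac{c_l}2y_l^2\,\Big|\,\sigma\Big]-\frac{a_lc_l}2 .
$$

Now use $\sum_lX_ly_l=\sum_i\sigma_ih_i$, $\sum_ih_i^2=|y|^2$, and $c_l-1=(d-m)\lambda_l/(\lambda_1a_l^2)$. ∎

Equation (8) contains no derivative in $y$. The kinetic energy of the modes is contained in $\mathcal K$, because $\tilde\Psi$ is constrained to have the form (7). To extract it, put

$$
F(y)=\Big\langle\bigotimes_i\chi_i,\tilde\Psi(y,\cdot)\Big\rangle,\qquad S=\sum_l\frac{y_l^2}{2q_l}+\Phi,\qquad b_l=\partial_l\log\rho+\frac{y_l}{q_l},\qquad \mathcal I=\mathbb E|b|^2 .
$$

**Lemma 6.** *For every unit vector $\Psi$,*

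$$
\big\|(\nabla+\tfrac12\nabla S)F\big\|^2\le1-\|F\|^2\le\tfrac12\mathcal K,\qquad \mathcal I\le4\mathcal K+2\,\mathbb E\sum_i\Phi_i'(h_i)^2 . \tag{9}
$$

*Furthermore, $y$ can be coupled to independent centered Gaussians $y_l'$ of variances $q_l$ so that*

$$
w_l^2\,\mathbb E(y_l-y_l')^2\le\mathbb Eb_l^2\qquad\text{for every }l. \tag{10}
$$

*The same coupling statement holds for $(y_2,\dots,y_p)$ conditionally on $y_1$.*

*Proof.* Equation (7) gives $\partial_l\tilde\Psi=\frac12(X_l-y_l/a_l)\tilde\Psi$. Let $F_i$ be defined like $F$, with $\chi_i$ replaced by $\chi_i^\perp$. Since $\sigma^z\chi_i=\sin\theta_i\,\chi_i+\cos\theta_i\,\chi_i^\perp$ and $1/q_l=1/a_l-1$,

$$
\big(\partial_l+\tfrac12\partial_lS\big)F=\frac12\sum_iu_{li}\Big(\cos\theta_i+\frac{d\theta_i}{dh_i}\Big)F_i .
$$

Both terms in the bracket lie in $[0,1]$. By Bessel's inequality, the squares of the right sides sum to at most $\sum_iF_i^2\le\rho-F^2$. Finally, $1-\|F\|^2\le\sum_i\langle n_i\rangle\le\mathcal K/2$.

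Next, $b_l=\sum_iu_{li}(\mathbb E[\sigma_i|y]-h_i)$. Given $y$, the Bloch vector of spin $i$ has length at most one, and its component along the Bloch vector of $\chi_i$ is $1-2\langle n_i\rangle_y$. Thus $|\mathbb E[\sigma_i|y]-\sin\theta_i|^2\le4\langle n_i\rangle_y$, which bounds $\mathcal I$.

Equation (10) is a coordinatewise form of the Gaussian transport–information inequality [14]. As $\rho$ is a finite mixture of translates of one Gaussian, $\nabla\log\rho$ is globally Lipschitz. The stationary solution of $dy=\nabla\log\rho\,dt+\sqrt2\,d\mathsf B$, with $\mathsf B$ a Brownian motion, satisfies

$$
y_l(0)=\int_{-\infty}^0e^{t/q_l}\,b_l(y(t))\,dt+\sqrt2\int_{-\infty}^0e^{t/q_l}\,d\mathsf B_l(t).
$$

Take the last term as $y_l'$, and apply Minkowski's inequality together with $w_lq_l\le1$. Conditional densities given $y_1$ are mixtures of the same kind. ∎

In particular, Eq. (10) implies

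$$
\omega^2\,\mathbb Ey_1^2\le2(\omega+\mathcal I). \tag{11}
$$

## IV. $p\le N^{2/5}$ CASE

From now on $N^{-1/3}\le\omega\le3/4$ and $d=O(N^{-2/3})$. Fix a sufficiently small absolute constant $\delta>0$, and put $\epsilon=\delta/100$. We write $A\lesssim B$ if $A\le N^{C\delta}B$ for large $N$, with $C$ absolute. We use the scales

$$
\eta=\alpha^{3/4}+N^{-2/3}\le2N^{-9/20},\qquad r^2=N^{1+\delta}\eta,\qquad \ell^2=N^{2\delta}\eta .
$$

Here $r$ and $\ell$ slightly exceed the typical sizes of $|y|$ and $|h_i|$ at the critical point. Note that $N\ell^6\lesssim N^{-7/20}$, so $N\ell^6=o(\omega)$.

**Lemma 7.** *With probability $1-o(1)$ the following hold.*

*(a) $|\lambda_l-1|\le N^\epsilon\sqrt\alpha$ for all $l$, and $\lambda_1-\lambda_l\ge N^{-\epsilon}\sqrt\alpha\,(l/p)^{2/3}$ for $l\ge2$.*

*(b) $u_{li}^2\le N^{\epsilon}/N$ and $v_{l\mu}^2\le N^\epsilon/p$ for all indices.*

*(c) Let $\xi_i$ be the rows of $\xi$, and let $\zeta$ be uniform on $\{\pm1\}^p$. For all $|x|\le4r$ and all unit vectors $e$,*

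$$
\Big|\frac1N\sum_i\min\Big\{\frac{(\xi_i\cdot x)^2}N,\ell^2\Big\}(\xi_i\cdot e)^2-\frac1N\mathbb E_\zeta(\zeta\cdot x)^2(\zeta\cdot e)^2\Big|\le N^\epsilon\ell^2\sqrt\alpha .
$$

The proof is in Appendix A. We work on this event. Part (a) gives, also for $\omega=0$,

$$
\sum_{l\ge2}w_l^{-j}\le N^{1+2\epsilon}\alpha^{1-j/4}\quad(j=1,2,3),\qquad w_2^{-2}\lesssim N^{17/30}. \tag{12}
$$

The three sums are thus $\lesssim N^{11/20}$, $N^{7/10}$ and $N^{17/20}$. The $a_l$ are bounded away from zero. Since $\sum_l\lambda_lu_{li}^2=\alpha$, we also have $A_i\le2\alpha$ and $|A_i-\alpha|\lesssim\alpha(\omega+\alpha^{1/4})$.

Let $\hat\Phi_i$ be the even function with $\hat\Phi_i(0)=0$ and $\hat\Phi_i''(h)=\Phi_i''(\min\{|h|,\ell\})$. Put $\hat\Phi=\sum_i\hat\Phi_i(h_i)$ and $Y=\Phi-\hat\Phi\ge0$. The term $Y$ is the extra cost of unusually large site fields. The effective potential of the softest mode is

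$$
U(y_1)=\frac d2y_1^2+\frac\kappa{8N}\,y_1^2\min\{y_1^2,N^{1/3+\delta/2}\}.
$$

The next two bounds are proved in Appendices B and C. They contain the same number $E_*$, which therefore never has to be computed.

**Proposition 8.** *There is a number $E_*$ such that every unit vector $\Psi$ satisfies*

$$
\frac{\langle H\rangle}\Gamma-E_*\ge(1-o(1))\,\mathcal K+\tfrac14\mathbb EY+\mathbb EU-o(\omega), \tag{13}
$$

$$
\mathcal I+\mathbb E|\nabla\Phi|^2\le C(\mathcal K+\mathbb EY+N\ell^6). \tag{14}
$$

*The errors are uniform in $\Psi$.*

**Proposition 9.** *Let $\psi\propto\exp(\frac14\sum_la_lX_l^2)$ be normalized, and let $\mathsf n$ be the standard normal law. Let $f$ range over a fixed finite-dimensional subspace of $C_c^\infty(\mathbb R)$, subject to $\int f^2d\mathsf n=1$. Then $f(\sqrt\omega X_1)\psi$ has norm $1+o(1)$, and after normalization*

$$
\frac{\langle H\rangle}\Gamma-E_*\le2\omega\int f'^2d\mathsf n+\mathbb EU+o(\omega). \tag{15}
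$$

*In this state $\sqrt\omega X_1$ has limiting law $f^2d\mathsf n$, and each moment of $\sqrt\omega\,y_1$ stays bounded. All of this is uniform in $f$.*

*Choice of $\omega$.* By Eq. (12), $0\le m_0-m\lesssim N^{-3/20}\omega^2$. Equations (2) and (6) then give

$$
d+(1+o(1))\,\omega^2=(1+m_0)(1-\Gamma_c/\Gamma). \tag{16}
$$

In the critical window we take $\omega=N^{-1/3}$, so that $d=(s-1+o(1))N^{-2/3}$. For $\Gamma_c+2N^{-2/3}\le\Gamma\le2$ we can instead choose $\omega$ so that $d=0$. Then $\omega^2=(1+o(1))(1-\Gamma_c/\Gamma)$.

*Proof of Theorem 1(ii).* Take $d=0$. Then $U\ge0$, and in the trial states $\mathbb EU\le C/(N\omega^2)=o(\omega)$. Use Eq. (15) with functions approximating the span of $1$ and $z$. Together with Eq. (13), this gives

$$
E_0/\Gamma=E_*+o(\omega),\qquad E_1/\Gamma\le E_*+(2+o(1))\omega .
$$

The span of the two lowest eigenvectors contains a unit vector with $F\perp e^{-S/2}$. Since $\Phi$ is convex, $\nabla^2S\ge\omega/(1-\omega)$. The Brascamp–Lieb inequality [15] and Eq. (9) yield

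$$
\frac\omega{1-\omega}\|F\|^2\le1-\|F\|^2 .
$$

Hence $\mathcal K\ge2(1-\|F\|^2)\ge2\omega$. Equation (13) gives the matching lower bound on $E_1$, so $E_1-E_0=(2+o(1))\Gamma\omega$. ∎

*Proof of Theorem 1(i).* Take $\omega=N^{-1/3}$. It suffices to treat sequences along which $s$ and $\kappa$ converge. With $z=\sqrt\omega\,y_1$,

$$
\frac U\omega\to\frac{s-1}2z^2+\frac\kappa8z^4\quad\text{locally uniformly},\qquad \frac U\omega\ge z^2-C .
$$

We also have

$$
2\Big\|\phi'+\frac z2\phi\Big\|^2+\int\Big(\frac{s-1}2z^2+\frac\kappa8z^4\Big)\phi^2=\langle\phi,(\mathfrak h-1)\phi\rangle . \tag{17}
$$

In the trial states, $z-\sqrt\omega X_1\to0$ in probability. The right side of Eq. (15), divided by $\omega$, therefore tends to the form (17) at $\phi=f\sqrt{d\mathsf n/dz}$. The min–max principle gives

$$
E_k/\Gamma-E_*\le\omega(\mathfrak e_k-1+o(1)).
$$

For the converse, let $\Psi$ be a unit vector in the span of the lowest $k+1$ eigenvectors. By Eq. (13), $\mathcal K+\mathbb EY=O(\omega)$ and $\mathbb Ez^2=O(1)$. Let $G$ be the centered Gaussian density of $y_\perp=(y_2,\dots,y_p)$ with variances $q_l$, and set

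$$
\varphi(y_1)=\int F\sqrt G\,dy_\perp .
$$

Then $\varphi^2\le\rho_1$, where $\rho_1$ is the marginal density of $y_1$.

Equations (9) and (14), with $F^2\le\rho$, give $\sum_l\|(\partial_l+y_l/2q_l)F\|^2=O(\omega)$. By the Gaussian Poincaré inequality and Eq. (12),

$$
\int(\rho_1-\varphi^2)\le\tfrac12\mathcal K+C\omega/w_2=o(1). \tag{18}
$$

Since $U\ge-C\omega$, it follows that $\mathbb EU\ge\int U\varphi^2-o(\omega)$.

On the interval $J=\{y_1^2\le N^{1/3+\delta/2}\}$, Lemma 7(b) shows that all $|h_i|\le\ell$ outside a set of superpolynomially small $G$-measure. As $|\Phi_i'(h)|\le C\ell^3$ for $|h|\le\ell$, we get $\int|\nabla\Phi|^2G\,dy_\perp\le CN\ell^6$ on $J$. Projecting the first component in Eq. (9) on $\sqrt G$ now gives

$$
\|(\partial_1+y_1/2q_1)\varphi\|_{L^2(J)}\le\sqrt{\mathcal K/2}+o(\sqrt\omega).
$$

Put $\phi(z)=\omega^{-1/4}\varphi(z/\sqrt\omega)$. Equation (13) becomes

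$$
\frac{E_k/\Gamma-E_*}\omega\ge2\int_{|z|\le N^{\delta/4}}\Big(\phi'+\frac{z}{2a_1}\phi\Big)^2+\int\frac U\omega\,\phi^2-o(1).
$$

The map $\Psi\mapsto\phi$ is linear, and it is asymptotically isometric by Eq. (18). The images of unit vectors are bounded in $H^1_{\rm loc}$ and have bounded $\int z^2\phi^2$. Along a subsequence, the images of the $k+1$ eigenvectors therefore converge in $L^2$ to an orthonormal family.

By lower semicontinuity, the form (17) on the unit sphere of their span is at most $\liminf(E_k/\Gamma-E_*)/\omega$. By min–max, this number is at least $\mathfrak e_k-1$. Since $\Gamma\to1$, the eigenvalue formula follows.

For $k=0$ the limit must be $\pm\phi_0$. Equation (18) identifies the limiting law of $z$, and hence that of $\sqrt\omega X_1$. ∎

*Proof of Proposition 4.* Take $\omega=N^{-1/3}$ below $\Gamma_c+2N^{-2/3}$, and $d=0$ above it. Then $\omega$ is comparable to $\Delta$. The lower bound on the gap follows from Theorem 1 by passing to subsequences. The upper bounds follow from Eq. (13) and from Eq. (15) with two even functions $f$.

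Since $U\ge-C\omega$ and $E_0/\Gamma\le E_*+C\omega$, Eqs. (13) and (14) show that every state satisfies

$$
\omega+\mathcal I\le C\langle H-E_0+\omega\rangle .
$$

With Eq. (11) this bounds $\langle\Psi_0,X_1^2\Psi_0\rangle$. Next, $\langle X_l^2\rangle=(\mathbb Ey_l^2-a_l)/a_l^2$, and Eqs. (10) and (12) give

$$
\sum_l|\mathbb Ey_l^2-q_l|\le2\Big(\mathcal I\sum_lw_l^{-3}\Big)^{1/2}+\frac{\mathcal I}{\omega^2}\le C\sqrt{M/\omega}\,(\omega+\mathcal I).
$$

So $H_z$ minus a constant obeys the bound in Eq. (3). The same is then true of $H_x=(H-H_z)/\Gamma$. Evaluating the bound on $\Psi_0$ shows that the constant may be taken to be $E_0'$. ∎

*Proof of Corollary 2.* For (i), take $\delta$ small in terms of $a$. Let $\bar m_0$ be $m_0$ evaluated at the deterministic locations $\bar\lambda_l$ of Appendix A. Rigidity, Lemma 7(a) and the mean value theorem give

$$
|m_0-\bar m_0|\lesssim\alpha^{1/4}\sqrt\alpha\,p^{-2/3}.
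$$

This is negligible both against $\alpha^{3/4}$ and against the Tracy–Widom scale $\sqrt\alpha\,p^{-2/3}=N^{-1/2}p^{-1/6}$ of $\lambda_1$. By dominated convergence,

$$
\frac{\bar m_0}{\alpha^{3/4}}\to\frac32\int_{-2}^2\frac{\sqrt{4-x^2}}{2\pi\sqrt{2-x}}\,dx=\frac4\pi .
$$

This proves (i). For $p\le N^{1/10}$, Eq. (12) gives $m_0=o(N^{-2/3})$. Part (ii) now follows from Theorem 1, since $\alpha^{3/4}=N^{-2/3}$ at $p=N^{1/9}$. ∎

## V. CONCLUSIONS AND OUTLOOK

For up to $N^{2/5}$ random binary memories, the paramagnetic transition of the quantum Hopfield model is governed by a single anharmonic mode. The other $p-1$ soft modes displace the transition, by many critical windows when $p\gg N^{1/9}$. They change neither the gap exponents nor the time scale $N$ for crossing the window. For the gap at this transition, the alternative raised in Ref. [8] is thus settled in favor of an algebraic range.

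Two questions remain. First, our results stop at a distance $O(N^{-2/3})$ below $\Gamma_c$. They say nothing about later avoided crossings, such as those discussed in Refs. [7, 8], or about the time needed to reach $\Gamma=0$ adiabatically.

Second, we do not expect the exponent $2/5$ to be optimal. In second-order perturbation theory the other modes change $\kappa$ by a relative amount of order $N^{-1}\sum_{l\ge2}w_l^{-3}\approx\alpha^{1/4}\log p$. This suggests, but does not prove, that pure $N^{-1/3}$ scaling lasts until $p\sim N/\log^4N$. Beyond that point one expects logarithmic corrections like those predicted for mean-field quantum spin glasses [16, 17].

## Appendix A: Random patterns

We use the following results, valid for $N^a\le p\le N^{2/5}$ and any fixed $a,\epsilon'>0$. Let $\bar\lambda_l$ be the upper $l/p$ quantile of the Marchenko–Pastur law of ratio $\alpha$. For $l\ge2$, the difference $\bar\lambda_1-\bar\lambda_l$ is comparable to $\sqrt\alpha\,(l/p)^{2/3}$.

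- *Rigidity and delocalization* (Ref. [18], Theorems 2.8 and 2.10, Remark 2.11). With probability $1-o(1)$, for all indices, $|\lambda_l-\bar\lambda_l|\le N^{\epsilon'}\sqrt\alpha\,p^{-2/3}$, $u_{li}^2\le N^{\epsilon'}/N$ and $v_{l\mu}^2\le N^{\epsilon'}/p$.
- *Level repulsion and edge universality* (Ref. [19]). With probability $1-o(1)$, $\lambda_1-\lambda_2\ge N^{-\epsilon'}\sqrt\alpha\,p^{-2/3}$. After a deterministic centering, $p^{2/3}\lambda_1/\sqrt\alpha$ converges to the GOE Tracy–Widom law.

*Proof of Lemma 7.* The first bound in (a) is the standard norm estimate for sub-Gaussian sample covariance matrices [20]. If $p>N^{\epsilon/4}$, the rest of (a) and (b) follow from the results above with $\epsilon'=\epsilon/4$. For (a), use repulsion when $l\le N^{3\epsilon'}$ and rigidity otherwise.

If $p\le N^{\epsilon/4}$, part (b) is immediate, since $u_{li}^2\le\alpha/\lambda_l$. For (a), assume $p\ge2$ and delete row and column $\mu$ of $\Xi$. Let $(\lambda',v')$ be the top eigenpair of the remaining matrix. Interlacing gives $\lambda_2\le\lambda'\le\lambda_1$, and the eigenvalue equation gives

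$$
(\lambda_1-\lambda')\sum_{\nu\ne\mu}v_\nu'v_{1\nu}=v_{1\mu}\,t_\mu,\qquad t_\mu=\frac1N\sum_i\xi_i^\mu\sum_{\nu\ne\mu}\xi_i^\nu v_\nu' .
$$

The inner sums are independent of $\xi^\mu$ and bounded by $\sqrt p$. Their squares add up to $N\lambda'\ge N$. By the Berry–Esseen theorem and a union bound, all $|t_\mu|\ge N^{-(1+\epsilon)/2}$ with probability $1-o(1)$. Choosing $\mu$ with $|v_{1\mu}|\ge p^{-1/2}$, we get

$$
\lambda_1-\lambda_2\ge N^{-\epsilon/2}\sqrt\alpha/p\ge N^{-\epsilon}\sqrt\alpha .
$$

In (c), for fixed $x$ and $e$, the summands are independent with sub-exponential norm $O(\ell^2)$. By Bernstein's inequality [20], a deviation of half the stated size has probability at most $2e^{-cN^{2\epsilon}p}$. A net of mesh $N^{-4}$ has at most $N^{Cp}$ points, and it suffices by continuity. Finally, $|x|^2/N\le16N^{-\delta}\ell^2$, so the truncation changes the mean by a superpolynomially small amount. ∎

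## Appendix B: Reduction of the potential to one mode

We prove Proposition 8. Write

$$
V=\Phi+\frac12\sum_l(e_l-m)y_l^2 .
$$

Since $\lambda_l/(\lambda_1a_l^2)=1+O(w_l)$, we have $e_l=d+O((|d|+m)w_l)$. Also $|d|+m\le CN^{2\epsilon}\eta=o(r^2/N)$.

**1. Large fields.** We have $\Phi_i(h)\ge\frac12(\sqrt{1+h^2}-1)^2\ge\frac1{12}\min\{h^4,h^2\}$. The middle expression is convex in $h^2$, so Jensen's inequality gives $\Phi\ge\frac1{12}\min\{|y|^4/N,|y|^2\}$. As $\Phi\ge Y$,

$$
V-\tfrac12Y\ge\tfrac1{30}\min\{|y|^4/N,|y|^2\}\qquad\text{for }|y|\ge r. \tag{B1}
$$

In addition, $V-\frac12Y\ge-N$ everywhere.

Let $C_1$ be a large constant. For $|h|\le C_1\ell$ we have $|\Phi_i'|\le C\ell^3$. For $|h|>C_1\ell$ we have $\hat\Phi_i\le\Phi_i/2$, because $\hat\Phi_i\le2\ell^2h^2$. In that case $\Phi_i'^2\le2\Phi_i\le4(\Phi_i-\hat\Phi_i)$. Therefore

$$
|\nabla\Phi|^2\le\sum_i\Phi_i'(h_i)^2\le C(N\ell^6+Y).
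$$

With Eq. (9), this proves Eq. (14).

**2. Small fields.** Put $x=\sum_ly_lv_l$, so that $h=\xi\,\Xi^{-1/2}x/\sqrt N$. Define the even function $R$ by

$$
\hat\Phi=\frac\alpha4|y|^2+\frac1{8N}\Big(3|y|^4-2\sum_\mu x_\mu^4\Big)+R(y).
$$

The bracket equals $\mathbb E_\zeta(\zeta\cdot x)^4$. We have

$$
\hat\Phi_i''(h)=\tfrac12A_i+\tfrac32\min\{h^2,\ell^2\}+O(\ell^4).
$$

Lemma 7(a,c) and the bound on $A_i-\alpha$ thus give, for $|y|\le3r$,

$$
\|\nabla^2R\|\lesssim\eta\sqrt\alpha+\eta^2+\alpha(\omega+\alpha^{1/4})\lesssim\eta\,(N^{-3/10}+N^{-3/20}\omega). \tag{B2}
$$

With $Z=|y_\perp|^2-N\bar q$, the choice of $m$ in Eq. (6) completes a square:

$$
V=Y+\frac3{8N}(Z+y_1^2)^2+Q(y),\qquad Q=R-\frac1{4N}\sum_\mu x_\mu^4+\frac12\sum_le_ly_l^2-\frac38N\bar q^2 .
$$

**3. Comparison with Gaussian modes.** Call $y_\perp$ *regular* if, for all $l\ge2$, $\mu$ and $i$,

$$
y_l^2\le N^{2\epsilon}q_l,\qquad \Big(\sum_{l\ge2}y_lv_{l\mu}\Big)^2\le N^{5\epsilon}\frac\eta\alpha,\qquad \Big(\sum_{l\ge2}y_lu_{li}\Big)^2\le N^{5\epsilon}\eta .
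$$

Call it *typical* if also $|Z|\le N^{7/20+2\epsilon}$. By Lemma 7(b) and Eq. (12), a sample from $G$ is typical except with superpolynomially small probability. A regular $y_\perp$ has $|y_\perp|=o(r)$. If in addition $|y_1|\le r$, then all $|h_i|\le\ell$.

Condition on a value $y_1$ with $|y_1|\le r$, and take the coupling of Lemma 6. Put $y'=(y_1,y_\perp')$, and let $x'$ and $Z'$ be the corresponding values of $x$ and $Z$. Define

$$
D^2=\sum_{l\ge2}w_l^2(y_l-y_l')^2,\qquad \tau=\min\{y_1^2,N^{1/3+2\delta}\},\qquad t=Z'+\tau .
$$

Then, identically,

$$
V(y)=Y(y)+W(y')+\frac3{8N}(Z-Z'+y_1^2-\tau)^2+\mathrm{Err}, \tag{B3}
$$

where

$$
W(y')=\frac3{8N}\big[2t(Z'+y_1^2)-t^2\big]+Q(y'),\qquad \mathrm{Err}=Q(y)-Q(y')+\frac{3t}{4N}(Z-Z').
$$

Suppose that $|y|\le3r$ and $y_\perp'$ is typical. There are three contributions to $\mathrm{Err}$.

*The remainder.* We have $\nabla R(0)=0$, $|y-y'|\le D/w_2$ and $w_2\ge\omega$. Equations (B2) and (12) give

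$$
|R(y)-R(y')|\lesssim\big(N^{-3/4+11/40+17/60}+N^{-3/5+11/40}\big)D\lesssim N^{-23/120}D .
$$

*The quadratic terms.* These equal $\frac12\sum_{l\ge2}\tilde e_l(y_l^2-y_l'^2)$ with $\tilde e_l=e_l+3t/(2N)$. Here $|\tilde e_l|\lesssim N^{-13/20}+N^{-9/20}w_l$. By the Cauchy–Schwarz inequality and Eq. (12), their modulus is at most

$$
\Big(\sum_{l\ge2}\frac{\tilde e_l^2y_l'^2}{w_l^2}\Big)^{1/2}D+\max_{l\ge2}\frac{|\tilde e_l|}{w_l^2}\,D^2\lesssim N^{-7/40}D+N^{-1/12}D^2 .
$$

*The anisotropy.* Lemma 7(b) and Eq. (12) give $\|x-x'\|_\infty^2\lesssim\alpha^{-1/2}D^2$ and $\|x'\|_\infty^2\lesssim\eta/\alpha$. Since $\eta/\sqrt\alpha\le2N^{-3/20}$,

$$
\frac1N\Big|\sum_\mu(x_\mu^4-x_\mu'^4)\Big|\le\frac{Cr^2}N\big(\|x'\|_\infty\|x-x'\|_\infty+\|x-x'\|_\infty^2\big)\lesssim N^{-9/40}D+N^{-3/20}D^2 .
$$

As $N^{-7/40}\le N^{-1/120}\sqrt\omega$, for small $\delta$ the three bounds add up to

$$
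|\mathrm{Err}|\le N^{-\delta}(\omega+D^2). \tag{B4}
$$

Thus, for $|y|\le3r$ and typical $y_\perp'$,

$$
V(y)\ge\tfrac12Y(y)+W(y')-N^{-\delta}(\omega+D^2). \tag{B5}
$$

This also holds for $|y|>3r$. Indeed, $W(y')\le V(y')-Y(y')\le(\frac38+o(1))r^4/N$, while the right side of Eq. (B1) exceeds $2r^4/N$.

**4. Averaging.** Let $W_0$ be the Gaussian mean of $W$ at $y_1=0$. There $W=V-Y$, so $W_0=o(r^4/N)$. For $|y_1|\le r$ we claim that

$$
\int W\,G\,dy_\perp'=W_0+\frac d2y_1^2+\frac1{8N}\Big[3(2\tau y_1^2-\tau^2)-2y_1^4\sum_\mu v_{1\mu}^4\Big]+O(N^{-\delta}\omega^2y_1^2). \tag{B6}
$$

Since $Z'$ has mean zero, only three terms enter the error.

- The difference $e_1-d$ satisfies $|e_1-d|\lesssim N^{-9/20}\omega$.
- The cross term in $N^{-1}\sum_\mu x_\mu'^4$ is $\lesssim N^{-3/4}y_1^2$, because $\operatorname{Var}x_\mu'\lesssim\alpha^{-1/4}\le N^{1/4}$.
- The Gaussian mean of $R$ is even in $y_1$, and its second derivative obeys Eq. (B2).

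All three are $\lesssim N^{-1/12}\omega^2$ as coefficients of $y_1^2$, which proves Eq. (B6).

If $\tau=y_1^2$, the square bracket in Eq. (B6) equals $\kappa y_1^4$. Otherwise it is at least $2\tau y_1^2$, since

$$
2y_1^2\sum_\mu v_{1\mu}^4\le2N^{\delta+\epsilon}\eta/\alpha\le4N^{1/3+\delta+\epsilon}\le\tau .
$$

In both cases the main terms of Eq. (B6) are at least $W_0+U(y_1)$. They equal it when $y_1^2\le N^{1/3+\delta/2}$.

For $|y_1|>r$, Eq. (B1) gives directly

$$
V-\tfrac12Y\ge\frac{r^2y_1^2}{30N}\ge W_0+U .
$$

Now average Eq. (B5), first over the coupling and then over $y_1$. Atypical $y_\perp'$ contribute negligibly, because $V-\frac12Y\ge-N$ and $W$ is polynomially bounded. Equations (10) and (11) give

$$
\mathbb EV\ge W_0+\mathbb EU+\tfrac12\mathbb EY-CN^{-\delta}(\omega+\mathcal I).
$$

Together with Eqs. (8) and (14), this proves Eq. (13) with $E_*=C_0+W_0$. ∎

## Appendix C: Trial states

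We prove Proposition 9. Regard $\mathcal K(\cdot)$ as a nonnegative quadratic form on vectors of any norm.

**1. The state $\psi$.** Here Eq. (7) gives

$$
\tilde\psi\propto e^{-\sum_ly_l^2/4a_l}\prod_ie^{h_i\sigma_i/2}.
$$

The density of $y$ is proportional to

$$
\exp\Big[-\sum_l\frac{y_l^2}{2q_l}-\sum_i\Big(\frac{h_i^2}2-\log\cosh h_i\Big)\Big].
$$

The second sum is even and convex. Applying the Brascamp–Lieb inequality to all linear tilts gives $\mathbb Ee^{\theta\cdot y}\le\exp(\frac12\sum_lq_l\theta_l^2)$. Except with superpolynomially small probability, $y_\perp$ is therefore regular and $y_1^2\le N^{1/3+\delta/2}$. Call this event $\mathcal A$. On it all $|h_i|\le\ell$ and $Y=0$. Its complement contributes negligibly to the expectations below.

Given $y$, the state $\tilde\psi$ is a product state with Bloch angles $\arctan(\sinh h_i)$. On $\mathcal A$ these differ from $\theta_i$ by $O(\ell^3)$. Hence

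$$
\mathcal K(\psi)\le CN\ell^6=o(\omega).
$$

By Eq. (14), $\mathcal I=o(\omega)$ in this state. By Eq. (10), $\sqrt\omega\,y_1$ is within $o(1)$ in $L^2$ of a centered Gaussian of variance $a_1$. But $\sqrt\omega\,y_1$ equals $a_1\sqrt\omega X_1$ plus an independent Gaussian of variance $a_1\omega$, and $a_1-a_1\omega=a_1^2$. Comparing characteristic functions shows that $\sqrt\omega X_1$ has limiting law $\mathsf n$. Since $f$ is bounded, the claims about the norm, the law and the moments follow.

**2. The kinetic term.** Write $f$ also for the multiplier $f(\sqrt\omega X_1)$. We have $\|[n_i,f^2]\|\le C\sqrt\omega\,|u_{1i}|$ and $\mathbb E\Omega_i\le C$. Therefore

$$
\mathcal K(f^2\psi)\le C\mathcal K(\psi)+C\omega=O(\omega).
$$

By Lemma 5, the matrix of the form $\mathcal K$ is $H_x$ plus a diagonal matrix. Writing $\sigma^i$ for $\sigma$ with spin $i$ flipped, we obtain the localization identity

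$$
\mathcal K(f\psi)=\mathcal K(f^2\psi,\psi)+\frac12\sum_{i,\sigma}\psi(\sigma)\psi(\sigma^i)\big(f(\sigma)-f(\sigma^i)\big)^2 .
$$

The first term is $o(\omega)$ by the Cauchy–Schwarz inequality. In the second, use $2\psi(\sigma)\psi(\sigma^i)\le\psi(\sigma)^2+\psi(\sigma^i)^2$ and

$$
f(\sigma)-f(\sigma^i)=2\sqrt\omega\,u_{1i}\sigma_if'+O(\omega u_{1i}^2).
$$

Since $\max_i|u_{1i}|\to0$, this gives

$$
\mathcal K(f\psi)\le2\omega\int f'^2d\mathsf n+o(\omega). \tag{C1}
$$

**3. The potential term.** The law of $y$ in the normalized state $f\psi$ is at most a constant times its law in $\psi$. The complement of $\mathcal A$ therefore remains negligible, and Eqs. (14) and (C1) give $\mathcal I=O(\omega)$.

Apply the identity (B3) to this state. On $\mathcal A$ we have $Y=0$ and $\tau=y_1^2$. If also $y_\perp'$ is typical, then

$$
\frac{(Z-Z')^2}N\le\frac{D^2}N\sum_{l\ge2}\frac{(y_l+y_l')^2}{w_l^2}\lesssim N^{-3/20}D^2 .
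$$

Thus the terms dropped in the lower bound (B5) are negligible here. Equations (B4), (B6), (10) and (11) give

$$
\mathbb EV=W_0+\mathbb EU+o(\omega).
$$

Inserting this and Eq. (C1) into Eq. (8) proves Eq. (15), with the same $E_*=C_0+W_0$. ∎
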